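\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Order-Preserving Bar Charts Packing Problem: the Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order-Preserving Bar Charts Packing Problem}
\institute{}
\maketitle

\begin{abstract}
We study the packing of bar charts (BCs) in a strip of minimum length when the BCs must start in a given order. Erzin et al. showed that a greedy algorithm solves this problem exactly for non-increasing BCs. We determine how far their result extends when the first $b$ bars of each BC are arbitrary and the remaining bars are non-increasing. For $b=1$, the problem is strongly NP-hard, but it has a $(1+\varepsilon)$-approximation algorithm with time complexity $N^{O(1/\varepsilon)}$, where $N$ is the input size. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(1/\varepsilon)$. For $b=2$, unless $P=NP$, no polynomial algorithm has ratio $(l+\log_2 D)^{1-\varepsilon}$ for any fixed $\varepsilon>0$. Here $l$ is the largest number of bars in a BC, the heights are integers written in binary, and $D$ is the height of the strip. This holds even for rectangles with at most two initial bars lowered. The bound is nearly tight in both parameters: for every fixed $b$, we achieve the ratio $O(\min\{l,\log_2 2D\})$ in polynomial time.
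\end{abstract}

\section{Introduction}
The Bar Charts Packing Problem (BCPP) comes from planning the development of an oil and gas field \cite{Erzin20,Erzin21}. A project is described by a bar chart (BC) that lists its yearly output. The projects share a pipeline of capacity $D$, and their launch years must be chosen so that the whole program ends as early as possible. Suppose that the order of the launches has already been fixed, by priorities or by a search over permutations. It remains to choose the years. Erzin, Melidi, Nazarenko and Plotnikov \cite[Lemma 1]{Erzin21}, restating a result of \cite{Erzin20}, show that this step is easy when the output of every project only falls. Their greedy algorithm $G$, which starts each BC as early as the order and the capacity allow, is then optimal. But a project usually needs some time to reach its peak output. We ask how much of their result survives in this case.

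One rising BC is enough to mislead $G$. Take a strip of height 3 and the list
$$
(2),\qquad (1,2,2,\ldots,2),\qquad (2),\qquad (1,1,\ldots,1),
$$
where the second and fourth BCs have $l$ bars each. Algorithm $G$ starts them in cells $1,1,l+1,l+1$ and uses $2l$ cells. If they start in cells $1,2,2,3$, then $l+2$ cells suffice.

Research on BCs has concentrated on two-bar charts whose order is free. For them, \cite{Erzin21} gives a packing of length at most $2\,OPT+1$. If each BC has a bar higher than $D/2$, the ratio was reduced to $3/2$ in \cite{Big21} and to $16/11$ in \cite{Shenmaier21}. Exact methods were developed by Barkel and Delorme \cite{Barkel23}.

Several neighboring problems involve long profiles or a fixed order. Jug\'e et al. \cite{Juge26} proved inapproximability results for overlaying the shifted rows of a binary matrix. There the rows may contain gaps, and their order is free. Cieliebak et al. \cite{Cieliebak08} pack vectors in a given order, and the difficulty lies in choosing the dimensions of the bin. Wu et al. \cite{Wu26} schedule \emph{identical} jobs with non-decreasing memory use in order of arrival, and come within one job length of the optimum. We know of no lower bound for packing BCs in a given order. Nor do we know of a nontrivial guarantee for it that covers distinct long BCs with rising bars.

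We say that a BC has \emph{ramp at most} $b$ if its heights do not increase from the $(b+1)$th bar on. The result of Erzin et al. is the case $b=0$. The main result of this article is that the problem changes its character twice, at $b=1$ and at $b=2$, and that both changes are caused by rectangles with at most two initial bars lowered. Table~\ref{tab} lists the bounds. The upper bounds show that the lower bounds cannot be substantially strengthened.

\begin{table}
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|l|l|}
\hline
Ramp & Upper bound & Lower bound\\
\hline
$b=0$ & exact, polynomial \cite{Erzin20,Erzin21} & \\
\hline
$b=1$ & ratio $1+\varepsilon$ in time $N^{O(1/\varepsilon)}$ & strongly NP-hard; under ETH,\\
 & (Theorem~\ref{t3}) & no time $N^{o(1/\varepsilon)}$ (Theorem~\ref{t1})\\
\hline
fixed $b\geq2$ & ratio $O(\min\{l,\log_2 2D\})$ & no ratio $(l+\log_2D)^{1-\varepsilon}$\\
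 & (Theorem~\ref{t4}) & unless $P=NP$ (Theorem~\ref{t2})\\
\hline
\end{tabular}
\smallskip
\caption{Packing in a given order. Heights are integers written in binary, $N$ is the input size, $l$ is the largest number of bars in a BC, and ETH is the Exponential Time Hypothesis.}\label{tab}
\end{table}

The algorithms store the start cell of an old BC less precisely than that of a recent one. This idea is familiar from the exponential histograms of Datar et al. \cite{Datar02}. By itself it gives only quasi-polynomial time here. To reach polynomial time, we show that after a few idle cells are inserted into an optimal packing, its history at every step can be described with $O(\varepsilon^{-1}\log N)$ bits.

The article has the following structure. Section 2 states the problem. Sections 3 and 4 prove the lower bounds for ramps 1 and 2. Section 5 describes the algorithm $DP$ and obtains the approximation scheme for ramp 1. Section 6 applies $DP$ to longer ramps. Section 7 concludes.

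\section{Formulation of the problem}
We are given a strip of integer height $D$ and a list of BCs $1,\ldots,n$. The strip is divided into cells of unit width, numbered by integers. BC $i$ consists of $l_i$ bars of unit width with heights $h_i^1,\ldots,h_i^{l_i}\in\{1,\ldots,D\}$, and $l=\max_i l_i$. Rational heights in a unit strip, as in \cite{Erzin21}, are brought to this form by clearing denominators. The bars are listed one by one, so $n$, $l$ and $\log_2D$ are at most the input size $N$. Put $f_i(x)=h_i^{x+1}$ for $0\leq x<l_i$, and $f_i(x)=0$ for all other integers $x$.

\begin{definition}
BC $i$ has \emph{ramp at most} $b$ if $f_i(x)\geq f_i(x+1)$ for all $x\geq b$. It is a \emph{rectangle} if all its bars have the same height.
\end{definition}

\begin{definition}
A \emph{packing} $p$ assigns a start cell $p(i)$ to each BC so that $p(1)\leq\ldots\leq p(n)$. The \emph{age} of BC $i$ in cell $t$ is $t-p(i)$. The packing is \emph{feasible} if the \emph{load} $\sum_i f_i(t-p(i))$ of every cell $t$ is at most $D$.
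\end{definition}

Thus all packings in this article preserve the order.

\begin{definition}
The \emph{length} of a packing is the number of cells that contain a bar. Its \emph{span} is $p(n)-p(1)$.
\end{definition}

Deleting an empty cell changes neither the feasibility nor the length.

\medskip
\noindent\textbf{The problem OBCPP$(b)$ is to find a feasible packing of minimum length for a list of BCs with ramp at most $b$.}
\medskip

We denote the minimum length by $OPT$. The BCs with a common start cell form a \emph{group}. We write $G_1,\ldots,G_g$ for the groups of $p$ and $t_1<\ldots<t_g$ for their start cells. The last BC of $G_a$ is $j_a$, and $j_0=0$.

\begin{lemma}\label{check}
A packing $p$ of BCs with ramp at most $b$ is feasible if and only if
$$
\sum_{i\leq j_a}f_i(t_a+c-p(i))\leq D,\qquad a=1,\ldots,g,\quad c=0,\ldots,b.
$$
\end{lemma}
\begin{proof}
Necessity is clear. For a cell $t\geq t_1$, take the last $a$ with $t_a\leq t$. Only BCs $i\leq j_a$ contribute to $t$. If $t\leq t_a+b$, its load is one of the sums above. Otherwise, its load is at most the sum with $c=b$, since all ages in that sum are at least $b$. \qed
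\end{proof}

\section{Lower bounds for OBCPP(1)}
We use the following \emph{selection problem}. For each $i=1,\ldots,k$, there are two sequences $X_i$ and $Y_i$ of $m\geq1$ items each. Every item $z$ has non-negative integer weights $w_1(z),\ldots,w_r(z)$. Let $W_c$ be the sum of $w_c(z)$ over all items. Integer demands $0\leq d_c\leq W_c$ are given. A \emph{selection} chooses numbers $v_i\in\{0,\ldots,m\}$ and takes the first $v_i$ items of $X_i$ and the first $m-v_i$ items of $Y_i$. It is \emph{good} if, for every $c$, the total $c$th weight of the taken items is at least $d_c$. We must decide whether a good selection exists.

Put
$$
W=W_1+\ldots+W_r,\qquad H=W+1,\qquad F=2mH+W,\qquad T=3k+r,
$$
$$
F_t=F\quad(1\leq t\leq3k),\qquad F_{3k+c}=W_c+\ldots+W_r-d_c\quad(1\leq c\leq r).
$$
Then $0\leq F_t\leq F$. We build a list $P$ for the strip of height $D=2F+1$. It starts as a sequence of \emph{clocks} $C_1,\ldots,C_T$, where $C_t$ is a single bar of height $D-F_t>D/2$. We insert the items of $X_i$ after $C_{3i-2}$ and the items of $Y_i$ after $C_{3i-1}$, keeping their order. An item $z$ inserted after $C_t$ is represented by the following consecutive BCs.
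\begin{itemize}
\item First comes its \emph{leader}. This is the BC $(H,2H)$ if $z\in X_i$, and the single bar $(H)$ if $z\in Y_i$.
\item Then, for each $c$ with $w_c(z)>0$, comes a \emph{follower of kind} $c$. This is a rectangle of height $w_c(z)$ with $3k+c-t$ bars.
\end{itemize}
Call a packing of $P$ \emph{punctual} if, for every $t=1,\ldots,T$, the clock $C_t$ is in cell $t$ and the leaders and followers contribute at most $F_t$ to this cell.

\begin{lemma}\label{base}
The following are equivalent: (a) a good selection exists; (b) $P$ has a punctual packing; (c) $OPT\leq T$. All bars of a punctual packing lie in cells $1,\ldots,T$.
\end{lemma}
\begin{proof}
Suppose that each $C_t$ is in cell $t$. A BC inserted after $C_t$ then starts either in cell $t$ (it is \emph{early}) or in cell $t+1$ (it is \emph{late}). Between two clocks, the early BCs precede the late ones. The leaders of $X_i$ and $Y_i$ lie in cells $3i-2,3i-1,3i$. A follower of kind $c$ ends in cell $3k+c-1$ if it is early, and in cell $3k+c$ if it is late. So all bars lie in cells $1,\ldots,T$, and (b) implies (c).

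Conversely, no two clocks fit in one cell. In a feasible packing of length at most $T$, every non-empty cell therefore contains a clock. After the empty cells are deleted and the cells are renumbered, the packing is punctual. So (c) implies (b).

Again let each $C_t$ be in cell $t$. Apart from its clock, cell $3k+c$ meets exactly the followers of kinds greater than $c$ and the late followers of kind $c$. Hence the bound $F_{3k+c}$ holds if and only if
\begin{equation}\label{test}
\text{the early followers of kind $c$ have total height at least $d_c$.}
\end{equation}
Suppose that $v_i$ leaders of $X_i$ and $v_i'$ leaders of $Y_i$ are early. Then the leaders contribute
\begin{equation}\label{gate}
v_iH,\qquad (m+v_i+v_i')H,\qquad (3m-2v_i-v_i')H
\end{equation}
to cells $3i-2$, $3i-1$ and $3i$, respectively.

Given a good selection, make the BCs of the taken items early and all other leaders and followers late. Then (\ref{test}) holds. Since $v_i'=m-v_i$, the numbers (\ref{gate}) are at most $2mH$, and the followers add at most $W$ to any cell. The packing is punctual.

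Given a punctual packing, we have $(m+v_i+v_i')H\leq F<(2m+1)H$, so $v_i'\leq m-v_i$. The selection $v_1,\ldots,v_k$ thus takes every item with an early leader. The leader of an early follower is early too. By (\ref{test}), the selection is good. \qed
\end{proof}

The Exponential Time Hypothesis (ETH), together with the Sparsification Lemma \cite{IPZ01}, implies the following. For some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$, where $\nu$ is the number of variables plus the number of clauses.

\begin{theorem}\label{t1}
OBCPP$(1)$ is strongly NP-hard. Under ETH, no algorithm builds a packing of length at most $(1+\varepsilon)OPT$ for it in time $\chi(\varepsilon)N^{o(1/\varepsilon)}$, for any function $\chi$. Both statements hold even if every BC is a rectangle or a non-decreasing two-bar chart.
\end{theorem}
\begin{proof}
The list $P$ consists of such BCs. Take a 3-SAT formula with $k$ variables and $r$ clauses. Put $m=1$, and let the items of $X_i$ and $Y_i$ be the two literals of the $i$th variable. Put $w_c(z)=1$ if the literal $z$ occurs in clause $c$, and $w_c(z)=0$ otherwise. Put $d_c=1$. The good selections are the satisfying assignments, and all numbers in $P$ are polynomially bounded. Lemma~\ref{base} gives the first statement.

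For the second, we pass through the $k$-SUM problem, whose hardness under ETH is known from \cite{Patrascu10}. We give the short argument that we need. The standard reduction \cite[Section 34.5.5]{CLRS} turns a formula into a Subset Sum instance with at most $2\nu$ numbers of $O(\nu)$ bits. Let $A$ be their total and $S$ the target, where we may assume $S\leq A$. Fix $k$ and split the numbers into $k$ parts of size $\lceil2\nu/k\rceil$, adding zeros if necessary. Put $m=2^{\lceil2\nu/k\rceil}-1$. Let $0=a_{i,0}\leq\ldots\leq a_{i,m}$ be the subset sums of the $i$th part, with repetitions.

Take $r=2$, $d_1=S$ and $d_2=A-S$. Give the $v$th item of $X_i$ the weights $(a_{i,v}-a_{i,v-1},\,0)$. Give the $v$th item of $Y_i$ the weights $(0,\,a_{i,m-v+1}-a_{i,m-v})$. A selection has total weights $\sum_ia_{i,v_i}$ and $A-\sum_ia_{i,v_i}$. It is therefore good exactly when $\sum_ia_{i,v_i}=S$.

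Here $T=3k+2$ and $N\leq2^{2\nu/k}(k\nu)^{O(1)}$. With $\varepsilon=1/(T+1)$, an approximation algorithm decides whether $OPT\leq T$. If its running time is $\chi(\varepsilon)N^{o(1/\varepsilon)}$, then for a large enough constant $k$ we solve 3-SAT in time $O(2^{\delta\nu})$. \qed
\end{proof}

\section{Lower bound for OBCPP(2)}
In the list $P$, the absence of a good selection costs only one extra cell. With ramp 2, we can make it cost $l$ cells, and we can make this loss occur many times.

Take the list $P$ of Section 3 and an integer $M\geq1$. Put
$$
l=MT,\qquad U=F+3,\qquad K=TU+1,\qquad D^*=2K^M,
$$
$$
\gamma_1=1,\qquad \gamma_t=2+(t-2)U\quad(2\leq t\leq T).
$$
Note that
\begin{equation}\label{room}
F_t+\gamma_t+1\leq(t-1)U\quad(t\geq2),\qquad F_t+\gamma_t+1<K\quad(t\geq1).
\end{equation}
The new list $P^*$, for the strip of height $D^*$, consists of the \emph{blocks} $0,1,\ldots,M-1$ in this order. Block $j$ is obtained from $P$ in three steps.
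\begin{enumerate}
\item Multiply the heights of the leaders and followers by $K^j$.
\item Give the clock $C_t$ the height $D^*-K^j(F_t+\gamma_t+1)+1$. By (\ref{room}), this exceeds $D^*/2$.
\item Immediately before each clock $C_t$, insert a \emph{guard} $Z_t$ with $l$ bars of heights $K^j,\ K^j,\ K^jU,\ \ldots,\ K^jU$.
\end{enumerate}

\begin{lemma}\label{gap}
If a good selection exists, then $P^*$ has a feasible packing of length less than $2l$. Otherwise, in every feasible packing, each block satisfies $p(C_T)\geq p(Z_1)+l$.
\end{lemma}
\begin{proof}
Suppose that a good selection exists. Place block $j$ according to a punctual packing of $P$ shifted by $jT$, and start each guard together with its clock. This respects the order. Besides its clock, cell $jT+t$ receives
\begin{itemize}
\item at most $K^jF_t$ from the leaders and followers of block $j$;
\item exactly $K^j\gamma_t$ from the guards of block $j$;
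\item at most $TU(1+K+\ldots+K^{j-1})=K^j-1$ from the guards of earlier blocks.
\end{itemize}
Its load is thus at most $D^*$. The cells after $MT$ contain only guards, with load at most $K^M-1$. The length is at most $MT+l-1<2l$.

Now suppose that block $j$ satisfies $p(C_T)<p(Z_1)+l$ in some feasible packing. Then, for $s\leq t$, the guard $Z_s$ of this block has a bar in the cell of $C_t$. The clocks lie in different cells. If $p(C_{t+1})\geq p(C_t)+2$ for some $t$, then $Z_1,\ldots,Z_t$ all have age at least 2 in the cell of $C_{t+1}$. They contribute $K^jtU$ there. By (\ref{room}), the space above $C_{t+1}$ is smaller than this. So the clocks of the block occupy consecutive cells.

It follows that $Z_s$ has age at least $t-s$ in the cell of $C_t$. The guards are non-decreasing, so they contribute at least $K^j\gamma_t$ to this cell. The leaders and followers of the block then contribute less than $K^j(F_t+1)$. Their contribution is a multiple of $K^j$, hence at most $K^jF_t$. Up to a shift, we have a punctual packing of $P$. By Lemma~\ref{base}, a good selection exists. \qed
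\end{proof}

\begin{theorem}\label{t2}
Let $P\neq NP$, and fix $0<\varepsilon<1$ and an integer $\alpha\geq1$. No polynomial algorithm for OBCPP$(2)$ always builds a packing of length at most
$$
(l+\log_2D)^{1-\varepsilon}\,OPT+(l+\log_2D)^{\alpha}.
$$
If the heights are written in unary, no polynomial algorithm has a constant ratio. Both statements hold even if every BC is a rectangle with at most two initial bars lowered to a common height.
\end{theorem}
\begin{proof}
Build $P$ from a 3-SAT formula as in Theorem~\ref{t1}. All BCs of $P^*$ have the stated form, and the longest have $l$ bars. Consider $R$ copies of $P^*$, one after another.

If the formula is satisfiable, then $OPT<2Rl$. Otherwise, apply Lemma~\ref{gap} to each copy. The first guard of each block ends before the next block starts. So these $RM$ guards occupy disjoint sets of cells, and $OPT\geq RMl$.

Put $N_0=T+\lceil\log_2K\rceil+1$, $M=(3N_0)^{\lceil1/\varepsilon\rceil}$ and $R=(MN_0)^\alpha$. Then $l+\log_2D^*\leq MN_0$, and the instance has polynomial size. Moreover, $(MN_0)^{1-\varepsilon}\leq MN_0/M^\varepsilon\leq M/3$. For a satisfiable formula, the assumed algorithm returns a packing of length at most
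$$
\frac M3\cdot2Rl+R<RMl.
$$
It therefore decides 3-SAT.

To exclude a constant ratio $\rho$, take $R=1$ and $M=\lceil2\rho\rceil$. Then $D^*$ is polynomially bounded, and $\rho\cdot2l\leq Ml$. \qed
\end{proof}

\begin{remark}
The BCs in Theorem~\ref{t2} are non-decreasing. So the optimality of $G$ for non-increasing BCs has no analogue for non-decreasing BCs of different lengths, even with a constant loss, unless $P=NP$. Packing from right to left does not help, because reflecting the strip turns an order of the first bars into an order of the last bars.
\end{remark}

\section{Algorithm $DP$}
In this section and the next, all BCs have ramp at most $b$, where $1\leq b\leq l$. We append to the list a \emph{closing} BC, which is one bar of height $D$, and let $n\geq2$ count it too. In a feasible packing, all other BCs end before the closing BC. Hence the span is an upper bound on the length of the packing of the original list, and the minimum span equals $OPT$.

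\begin{definition}
A packing is \emph{$b$-spaced} if any two different start cells differ by at least $b$.
\end{definition}

Every packing is 1-spaced. Let $\sigma$ be the minimum span of a feasible $b$-spaced packing. Starting the BCs $l$ cells apart shows that $\sigma\leq nl$. For a given integer $k\geq1$, algorithm $DP$ builds a feasible packing of span at most $(1+3/k)\sigma$.

The algorithm rounds both the start cells and the numbers of the BCs. For an integer $t\geq0$, let $V(t)$ be the set of integers $s\in[0,t]$ such that, for some integer $e\geq0$,
$$
2^e\text{ divides }s\qquad\text{and}\qquad t-s\leq(2k+2)2^e.
$$
Then $t\in V(t)$ and $|V(t)|=O(k\log(t+2))$. Put $\Delta=\lceil\log_2n\rceil$. A \emph{dyadic interval} is a set $\{u2^e+1,\ldots,(u+1)2^e\}\subseteq\{1,\ldots,2^\Delta\}$ with integers $u,e\geq0$. The dyadic intervals are the nodes of a complete binary tree of depth $\Delta$.

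\begin{definition}
A \emph{record} is a non-decreasing sequence $(s_1,\ldots,s_j)$, $j\leq n$, with the following properties. Its last entry is at most $4nl$, and all entries belong to $V(s_j)$. The set $\{1,\ldots,j\}$ can be partitioned into at most $B=(2k+3)\Delta$ dyadic intervals, on each of which the sequence is constant. The empty sequence is also a record.
\end{definition}

A record says that BCs $1,\ldots,j$ have been placed and that BC $i$ started no later than $s_i$. We draw an arc from $(s_1,\ldots,s_j)$ to $(s_1',\ldots,s_{j'}')$, where $j'>j$ and $t'=s'_{j'}$, if
\begin{enumerate}
\item[(i)] $s_i'\geq s_i$ for $i\leq j$, and $s_i'=t'$ for $j<i\leq j'$;
\item[(ii)] $j=0$ or $t'\geq s_j+b$;
\item[(iii)] $\displaystyle\sum_{i\leq j}f_i(t'+c-s_i)+\sum_{j<i\leq j'}f_i(c)\leq D$ for $c=0,\ldots,b$.
\end{enumerate}
Algorithm $DP$ finds a path from the empty record to a record with $n$ entries whose last entry is as small as possible. For each arc of the path, it starts BCs $j+1,\ldots,j'$ in cell $t'$.

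\begin{lemma}\label{sound}
Algorithm $DP$ runs in time $N^{O(k)}$. Any path from the empty record to a record $(s_1,\ldots,s_n)$ gives a feasible packing of span at most $s_n$.
\end{lemma}
\begin{proof}
There are at most $n(4nl+1)$ choices of $j$ and $t=s_j$. A partition of $\{1,\ldots,j\}$ into at most $B$ dyadic intervals can be extended by at most $\Delta$ intervals to a partition of $\{1,\ldots,2^\Delta\}$. Such a partition is the set of leaves of a full binary tree with at most $B+\Delta$ leaves. There are at most $4^{B+\Delta}$ such trees. Values from $V(t)$ can be assigned to the intervals in non-decreasing order in at most $2^{B+|V(t)|}$ ways. So there are $(nl)^{O(k)}$ records, and the graph can be built and searched in time $N^{O(k)}$.

Let $q$ be the packing given by a path. By (i), we have $q(i)\leq s_i$ in every record of the path that has an $i$th entry. By (ii), on each arc $t'+c-q(i)\geq t'+c-s_i\geq b$ for $i\leq j$. Hence $f_i(t'+c-q(i))\leq f_i(t'+c-s_i)$. Condition (iii) and Lemma~\ref{check} show that $q$ is feasible. Finally, $q(1)\geq0$ and $q(n)=s_n$. \qed
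\end{proof}

It remains to find a good path. We deal with the two roundings in turn. For $0\leq s\leq t$, let $\rho_t(s)$ be the least element of $V(t)$ that is at least $s$. This function is non-decreasing in $s$. It is also non-decreasing in $t$, because $V(t')\cap[0,t]\subseteq V(t)$ for $t'\geq t$. Put $\varphi(x)=x+\lfloor x/k\rfloor$. The next lemma says that stretching the strip by $\varphi$ compensates for rounding the start cells.

\begin{lemma}\label{round}
For integers $0\leq y\leq z$, we have $\varphi(z)-\rho_{\varphi(z)}(\varphi(y))\geq z-y$.
\end{lemma}
\begin{proof}
Put $t=\varphi(z)$, $x=z-y$ and $u=\lfloor x/k\rfloor$. Then $\varphi(y)\leq t-x-u$. Choose $e$ with $2^e\leq u+1<2^{e+1}$. One of the integers $t-x-u,\ldots,t-x$, say $s$, is divisible by $2^e$. It satisfies $t-s\leq x+u<(k+1)(u+1)<(2k+2)2^e$. So $s\in V(t)$, and $\rho_t(\varphi(y))\leq s\leq t-x$. \qed
\end{proof}

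The second rounding treats all BCs of a dyadic interval as if they had started with its last BC. This makes them look younger than they are. We compensate with idle cells, and the key point is that one idle cell serves many intervals at once.

\begin{lemma}\label{idle}
Let $p$ be a packing with $t_1=0$ and $t_g=\sigma$. There are integers $0=\delta_1\leq\ldots\leq\delta_g\leq\sigma/k$ and partitions $\Pi_a$ of $\{1,\ldots,j_a\}$ into at most $B$ dyadic intervals with the following properties.
\begin{enumerate}
\item For $a<g$, every member of $\Pi_a$ is contained in a member of $\Pi_{a+1}$.
\item Put $\tau_a=t_a+\delta_a$, and $q(i)=\tau_a$ for $i\in G_a$. Then
\begin{equation}\label{age}
\tau_a-q(\max I)\geq t_a-p(i)\qquad\text{for all } i\in I\in\Pi_a.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For a dyadic interval $I\subseteq\{1,\ldots,n\}$, define its \emph{debt} as $\mu(I)=p(\max I)-p(\min I)$. Singletons have no debt. The debts on each of the other $\Delta$ levels of the tree add up to at most $\sigma$. So $\sum_I\mu(I)\leq\Delta\sigma$.

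Write $\delta(I)=\delta_a$ if $\max I\in G_a$. Put $\delta_1=0$. For $a\geq2$, let $\delta_a$ be the least integer $\delta\geq\delta_{a-1}$ such that fewer than $k\Delta$ dyadic intervals $I\subseteq\{1,\ldots,j_{a-1}\}$ satisfy $\delta<\delta(I)+\mu(I)$.

Each integer $\delta$ with $0\leq\delta<\delta_g$ lies in some range $\delta_{a-1}\leq\delta<\delta_a$. By the minimality of $\delta_a$, at least $k\Delta$ intervals satisfy $\delta(I)\leq\delta<\delta(I)+\mu(I)$. A fixed $I$ satisfies this for at most $\mu(I)$ values of $\delta$. Hence $k\Delta\,\delta_g\leq\Delta\sigma$, that is, $\delta_g\leq\sigma/k$.

Call a dyadic interval $I\subseteq\{1,\ldots,j_a\}$ \emph{paid} at step $a$ if $\delta_a\geq\delta(I)+\mu(I)$, and \emph{unpaid} otherwise. Singletons are paid, and a paid interval stays paid. So the maximal paid intervals form a partition $\Pi_a$ with the first property. For $i\in I\in\Pi_a$, we have
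$$
\tau_a-q(\max I)=t_a-p(\max I)+\delta_a-\delta(I)\geq t_a-p(\min I)\geq t_a-p(i),
$$
which is (\ref{age}).

We now count the members of $\Pi_a$. Fewer than $k\Delta$ unpaid intervals lie in $\{1,\ldots,j_{a-1}\}$. Any other unpaid interval ends in $G_a$ and has a positive debt, so it contains both $j_{a-1}$ and $j_{a-1}+1$. There are at most $\Delta$ such intervals. Unless $\Pi_a$ consists of the root alone, the parent of each of its members either is unpaid or contains both $j_a$ and $j_a+1$. There are at most $\Delta$ parents of the second sort, and each has at most one child in $\Pi_a$. Thus $|\Pi_a|\leq2(k+1)\Delta+\Delta=B$. \qed
\end{proof}

\begin{lemma}\label{dp}
Algorithm $DP$ builds a feasible packing of span at most $(1+3/k)\sigma$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{idle} to a feasible $b$-spaced packing $p$ of span $\sigma$ with $t_1=0$. Let $s^0$ be the empty record. For $a=1,\ldots,g$, define $s^a$ by
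$$
s_i^a=\rho_{\varphi(\tau_a)}\bigl(\varphi(q(\max I))\bigr),\qquad i\in I\in\Pi_a.
$$
This sequence is non-decreasing and constant on the members of $\Pi_a$. Its entries lie in $V(\varphi(\tau_a))$, and they equal $\varphi(\tau_a)$ for $i\in G_a$. Also,
$$
\varphi(\tau_a)\leq(1+1/k)^2\sigma\leq(1+3/k)\sigma\leq4nl.
$$
So $s^a$ is a record. By Lemma~\ref{round} and (\ref{age}),
\begin{equation}\label{rec}
\varphi(\tau_a)-s_i^a\geq t_a-p(i),\qquad i\leq j_a.
\end{equation}

We check that there is an arc from $s^{a-1}$ to $s^a$. Here $t'=\varphi(\tau_a)$. Condition (i) follows from the first property in Lemma~\ref{idle} and the monotonicity of $q$, $\varphi$ and $\rho$. For $a\geq2$, we have $t'-\varphi(\tau_{a-1})\geq t_a-t_{a-1}\geq b$, which gives (ii). Adding this inequality to (\ref{rec}) for $a-1$, we get
$$
t'+c-s_i^{a-1}\geq t_a+c-p(i)\geq b,\qquad i\leq j_{a-1}.
$$
Therefore, for every $a\geq1$, the left side of (iii) is at most the load of cell $t_a+c$ in $p$. This gives (iii). The path $s^0,\ldots,s^g$ has last entry at most $(1+3/k)\sigma$, and Lemma~\ref{sound} completes the proof. \qed
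\end{proof}

\begin{theorem}\label{t3}
For every $0<\varepsilon\leq1$, algorithm $DP$ builds in time $N^{O(1/\varepsilon)}$ a feasible packing for OBCPP$(1)$ of length at most $(1+\varepsilon)OPT$.
\end{theorem}
\begin{proof}
For $b=1$, we have $\sigma=OPT$. Take $k=\lceil3/\varepsilon\rceil$ and apply Lemmas~\ref{sound} and~\ref{dp}. \qed
\end{proof}

\section{Algorithms for longer ramps}
For $b\geq2$, it may be expensive to move two neighboring groups apart, as the guards of Section 4 show. We prove that making a packing $b$-spaced costs only a factor logarithmic in $D$.

\begin{lemma}\label{space}
$\sigma\leq(b+1)(b+2)(\log_2D+3)\,OPT$.
\end{lemma}
\begin{proof}
Let $p$ be a feasible packing of the extended list with $t_1=0$ and $t_g=OPT$. All its bars lie in cells $0,\ldots,OPT$. We build a packing $q$ with the same groups and with start cells $\tau_1=0,\tau_2,\ldots,\tau_g$. For $a\geq2$, put
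$$
L_a(x)=\sum_{i\leq j_{a-1}}f_i(x-p(i)),\qquad Q_a(x)=\sum_{i\leq j_{a-1}}f_i(x-q(i)),
$$
$$
\theta_a=\tau_{a-1}+(t_a-t_{a-1})+b.
$$
Let $\tau_a=\theta_a+\omega_a$, where the \emph{wait} $\omega_a$ is the least non-negative integer for which
$$
Q_a(\tau_a+c)\leq L_a(t_a+c),\qquad c=0,\ldots,b.
$$
It exists because $Q_a$ eventually vanishes. The packing $q$ is $b$-spaced, and it is feasible by Lemma~\ref{check}. Since $g-1\leq OPT$, its span is at most $(b+1)OPT+\sum_a\omega_a$. By construction,
\begin{equation}\label{older}
\theta_a-q(i)\geq t_a-p(i)+b,\qquad i\leq j_{a-1}.
\end{equation}
In particular, $Q_a(x)$ is non-increasing for $x\geq\theta_a$.

Suppose that $\omega_a>0$. Then $Q_a(\tau_a-1+c)\geq L_a(t_a+c)+1$ for some $c\in\{0,\ldots,b\}$. Choose such a $c$, put $e=\lfloor\log_2(L_a(t_a+c)+1)\rfloor$, and say that $a$ has \emph{type} $(c,e)$. Then
\begin{equation}\label{type}
Q_a(\tau_a-1)\geq2^e,\qquad L_a(t_a+c)<2^{e+1}.
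\end{equation}
There are at most $(b+1)(\log_2D+2)$ types. It suffices to show that the waits of each type add up to at most $(b+2)OPT$. Fix a type $(c,e)$. Below, only indices of this type are considered.

Cut the part of each BC with ages at least $b$ into horizontal \emph{layers} of unit height. Formally, a layer is a pair $(i,y)$ with $1\leq y\leq f_i(b)$. Its \emph{last age} $\lambda$ is the largest $x\geq b$ with $f_i(x)\geq y$. For $x\geq b$, the value $f_i(x)$ is the number of layers of BC $i$ with $\lambda\geq x$. By (\ref{type}), for each index $a$ we can \emph{mark} $2^e$ layers of BCs $i\leq j_{a-1}$ with $q(i)+\lambda\geq\tau_a-1$.

Consider a layer of BC $i$ that is first marked at $a$. Assign to it the set of cells
$$
J=\{t_a+b,\ldots,p(i)+\lambda\}\subseteq\{1,\ldots,OPT\}.
$$
For the indices $a'$ at which it is marked, the ranges $\theta_{a'},\ldots,\tau_{a'}-1$ are disjoint and lie between $\theta_a$ and $q(i)+\lambda$. So the sum of these waits $\omega_{a'}$ is at most $q(i)+\lambda-\theta_a+1$. By (\ref{older}), this is at most $|J|$. Summing over the marked layers, we get
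\begin{equation}\label{charge}
2^e\sum_a\omega_a\leq\sum|J|.
\end{equation}

Take a cell $x$ that belongs to some $J$. Let $a^*$ be the last index with $t_{a^*}+b\leq x$. Every layer with $x\in J$ was first marked at some $a\leq a^*$. At most $b\,2^e$ of these layers were first marked at one of the last $b$ indices up to and including $a^*$. Each of the others satisfies $p(i)<t_a\leq t_{a^*}-b$, and hence
$$
b\leq t_{a^*}+c-p(i)\leq x-p(i)\leq\lambda.
$$
Such a layer contributes 1 to $L_{a^*}(t_{a^*}+c)$. By (\ref{type}), there are fewer than $2^{e+1}$ of them. So each cell belongs to at most $(b+2)2^e$ of the sets $J$. Now (\ref{charge}) gives $\sum_a\omega_a\leq(b+2)OPT$. \qed
\end{proof}

\begin{theorem}\label{t4}
For every $b\geq1$, a feasible packing for OBCPP$(b)$ of length at most
$$
\min\{l,\ 4(b+1)(b+2)(\log_2D+3)\}\cdot OPT
$$
can be built in time polynomial in $N$.
\end{theorem}
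\begin{proof}
We may assume $b\leq l$, since every BC has ramp at most $l$. By Lemmas~\ref{sound}, \ref{dp} and~\ref{space}, algorithm $DP$ with $k=1$ achieves the second bound in polynomial time.

The first bound is elementary. Call a set of consecutive BCs of the original list a \emph{run} if they fit in the strip when started in one cell. A consecutive part of a run is a run. So repeatedly cutting off the longest initial run divides the list into the minimum number of runs. The groups of an optimal packing are runs, and there are at most $OPT$ of them. Placing our runs one after another uses at most $l\cdot OPT$ cells. We return the shorter of the two packings. \qed
\end{proof}

\begin{remark}
The instances that give the ratio $(l+\log_2D)^{1-\varepsilon}$ in Theorem~\ref{t2} have very large heights. Theorem~\ref{t4} explains why. If $b$ is fixed and $D$ is polynomial in $N$, then the ratio $O(\log N)$ is achievable in polynomial time.
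\end{remark}

\section{Conclusion}
We have found how far the exact result of Erzin et al. for a given order of non-increasing BCs can be extended. If the first bar is arbitrary, then exactness is lost unless $P=NP$, but an approximation scheme remains. Under ETH, the exponent of its running time is optimal up to a constant factor. If the first $b\geq2$ bars are arbitrary and $b$ is fixed, then ratios linear in $l$ and in $\log_2 2D$ are achievable. Unless $P=NP$, neither can be replaced by a smaller power.

All these bounds concern packings that respect the given order. They make no claim about BCPP with a free order, and in particular about the estimate $2\,OPT+1$ for two-bar charts. One gap remains for unary heights and fixed $b\geq2$. There we exclude every constant ratio unless $P=NP$, while our algorithm has ratio $O(\log N)$.

\end{document}
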